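# Monotonic Kolmogorov–Arnold Networks on Uniform Inputs: An Exponential Representation Cost at Every Depth up to $N^c$

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic Kolmogorov–Arnold Networks (MKANs), positive-weight MLPs and min–max networks obtain monotonicity in the same way: every component is monotone. This design can require exponential size in the worst case, but the hard inputs in the classical separations are exponentially rare. We show that the cost persists on uniformly random inputs.

For an absolute constant $c>0$ and infinitely many $N$, we construct a ReLU network of polynomial size and logarithmic depth that computes a monotone function on $[-1,1]^N$. Every MKAN with at most $N^c$ layers and $2^{N^c}$ edges predicts its sign with accuracy at most $1/2+N^{-1/8}$. The edges may carry arbitrary nondecreasing functions, and no complexity assumption is used. In Boolean terms, this is an exponential separation between formulas and monotone formulas under the uniform distribution. The main tool is a worst-case to average-case reduction that preserves monotonicity.

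A second argument gives an exponential size bound at unrestricted depth and error $10^{-3}$. Its target is in NP and is not known to have small unconstrained networks.

## 1 Introduction

When an output is known to increase with its inputs, it is attractive to build that knowledge into the model. The usual method is to make each component increasing, so that the guarantee holds for all parameter values. Min–max networks [1], positive-weight MLPs [2] and smooth min–max networks [3] work this way. Krasnov, Bertalanič and Fortuna [4] apply the method to Kolmogorov–Arnold Networks [5]. Their MKAN has an increasing function on every edge.

They also ask what the constraint costs. They prove that a monotone encoder reproduces a partition by ball-shaped neighborhoods with at most twice as many features, and they observe competitive test accuracy on supervised tasks. Their theorem counts features and allows a non-monotone readout. It does not bound the size of a monotone predictor.

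Circuit complexity gives exponential lower bounds on that size when the predictor must be correct everywhere [6, 7]. These bounds are witnessed by special inputs, such as an isolated clique, and say nothing about test accuracy on ordinary distributions. There is even a reason to expect the cost to vanish on random inputs: on inputs of one fixed Hamming weight, monotone circuits simulate general circuits with polynomial overhead [8].

We therefore ask whether a monotone function with a small unconstrained network can always be approximated, on uniform inputs, by a comparable MKAN.

**The answer is no. Our contributions are as follows.**

**C1: A monotone worst-case to average-case reduction.** We construct a score that has a two-hidden-layer ReLU network and is monotone on binary inputs, although its individual terms are not. A random restriction hides a hard worst-case problem inside typical inputs of this score (Theorem 1 and Lemma 3).

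**C2: An average-case representation-cost theorem.** Some monotone ReLU networks of polynomial size and logarithmic depth cannot be predicted with accuracy above $1/2+N^{-1/8}$, on uniform inputs, by any MKAN with at most $N^c$ layers and $2^{N^c}$ edges (Theorem 5). This is our main result.

**C3: A bound at unrestricted depth.** For an explicit monotone function in NP, error $10^{-3}$ on uniform inputs requires $2^{N^{\Omega(1)}}$ edges at any depth (Theorem 6).

## 2 Related Work

**Monotonic neural networks.** Universal approximation is known for several monotone architectures [1, 2, 7]. Mikulincer and Reichman [7] use Tardos's function [6] to separate positive-weight threshold networks exponentially from unconstrained ones. Their separation is in the supremum norm.

**Worst-case monotone complexity.** Exponential gaps between monotone and general computation are known for formulas [9] and circuits [6]. Recent results and a history appear in [10, 11]. Pudlák [12] introduced monotone real circuits, the model we use. The hard distributions in these works are far from product distributions.

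**Monotone complexity on product distributions.** The closest work is Rossman's [13]. He proves correlation bounds under the uniform distribution against monotone formulas of polynomial size. His hard function has small monotone circuits of polylogarithmic depth and is not known to have small general formulas. His earlier circuit bound for clique [14] requires correctness at two different densities. Blais, Håstad, Servedio and Tan [15] show that negations help DNFs approximate monotone functions.

To our knowledge, no superpolynomial separation between formulas and monotone formulas was known under the uniform distribution. We also know of no earlier superpolynomial bound for unrestricted monotone circuits under that distribution.

**Techniques we borrow.** Our worst-case bound combines the following ideas:

- the Karchmer–Wigderson game [16];
- a symmetry argument in the style of Raz and Wigderson [9];
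- critical block sensitivity and the monotone encoding of constraint problems [17, 18];
- a spectral passage from protocols to polynomials, as in the pattern matrix method [19].

The amplification step follows Impagliazzo [20] and O'Donnell [21], as Rossman also does. Theorem 6 combines the Harnik–Raz argument [22, 23] with planting over a random background, as in [14]. The new ingredients are the score of Section 3.2, its hiding reduction, and the parameter choice in Theorem 6 that keeps both test distributions comparable to the uniform one.

## 3 Monotonicity on Uniform Inputs

### 3.1 Background: MKAN

A function is *monotone* if it is nondecreasing in each coordinate.

**Definition 1 (MKAN).** An MKAN is a layered network with one output in which each node computes
$$
b_j+\sum_i\phi_{ij}(u_i)
$$
from the values $u_i$ of the preceding layer, with every $\phi_{ij}$ nondecreasing. It classifies by the sign of its output, with a fixed convention at zero.

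The spline networks of [4] are a special case. We impose no bound on grid size, smoothness or precision.

**Definition 2 (Monotone real circuit).** A monotone real circuit is a directed acyclic graph whose leaves are variables or constants and whose gates are arbitrary monotone real functions of at most two arguments. Its size is its number of gates, and its depth is the length of its longest path.

Replacing sums by binary trees turns an MKAN classifier with $L$ layers and $S\ge2$ edges into a monotone real circuit of size $O(S)$ and depth $O(L\log S)$. The same holds for positive-weight MLPs with monotone activations, min–max networks and smooth min–max networks. Below, *circuit* means monotone real circuit unless stated otherwise.

### 3.2 Enforcing Monotonicity without Monotone Edges

Our score has two kinds of terms. *Blocks* contribute increasing levels and send labels to *cells*. Each cell contributes a non-monotone function of sums of labels. When a block increases, its gain in level pays for every loss at the cells.

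**Constants.** Fix a power of two $p$ and disjoint sets $A_0,A_1\subset\mathbb Z_p$, each with at least two elements. Put $A=A_0\cup A_1$. We require:

- **(P1)** Every nonzero element has at most one representation $a-a'$ with $a,a'\in A$.
- **(P2)** $|\mathbb E_{a\in A_j}\chi(a)|\le1/4$ for $j=0,1$ and every nontrivial character $\chi$.

Such sets exist. Draw $k=\lceil p^{1/5}\rceil$ independent uniform elements for each set. Distinctness or (P1) fails with probability $O(k^4/p)$. By Hoeffding's inequality, (P2) fails with probability $O(p)e^{-\Omega(k)}$. From now on $p$ is an absolute constant.

**Costs.** Let $\Gamma=\mathbb Z_2\times\mathbb Z_p$. Set $|0|_+=|0|_-=0$. For $\gamma=(e,t)\ne0$, set
$$
|\gamma|_+=1+\mathbf 1[t\in A_1],\qquad |\gamma|_-=2-\mathbf 1[t\in A_1].
$$
Both costs are subadditive, because their nonzero values lie in $\{1,2\}$.

**Blocks.** A block type consists of signs $\sigma_1,\dots,\sigma_d$ and a capacity $\kappa$. We use four types.

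| Type | Signs | Capacity |
|---|---|---|
| switch | $+,+,-,-$ | 6 |
| sink | $+$ | 1 |
| main source | $-$ | 1 |
| free source | $-$ | 2 |

A block has $p^d$ input bits, read as a set $z\subseteq\mathbb Z_p^d$. For $y\in\mathbb Z_p^d$, put
$$
B(y)=\Big\{x\in\mathbb Z_p^d:\ y_i-x_i\in A\text{ for all }i,\quad \sum_i|(1,y_i-x_i)|_{\sigma_i}\le\kappa\Big\}.
$$
Call $z$ *regular* if it is a nonempty subset of some $B(y)$. Its labels and level are
$$
\theta_i(z)=\begin{cases}(0,a)&\text{if the $i$-th projection of $z$ is }\{a\},\\(1,y_i)&\text{otherwise,}\end{cases}
\qquad
\ell(z)=\max_{x\in z}\sum_i|\theta_i(z)-(0,x_i)|_{\sigma_i}.
$$
The labels are well defined: by (P1), two distinct elements of the projection determine $y_i$. Every non-regular set has all labels zero. Its level is $-8$ if it is empty and $16$ otherwise.

**Cells.** Given an integer $m$, put $n=m^7$ and take $n(2m^2+m+1)$ cells. For each block type and each ordered $d$-tuple $(v_1,\dots,v_d)$ of distinct cells, include a *family* of $n$ blocks. Such a block sends $\theta_i$ to side $\sigma_i$ of cell $v_i$.

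Each side of each cell also has a *mask*. This consists of $\log_2|\Gamma|$ input bits that encode an element of $\Gamma$ bijectively. All blocks and masks use disjoint input bits. The *state* $s_\pm(v)\in\Gamma$ is the sum of the mask and all labels sent to that side of $v$.

**The score.** Define
$$
h(s_+,s_-)=\min_{t\in\mathbb Z_p}\big(|(1,t)-s_+|_++|(1,t)-s_-|_-\big),
$$
$$
F_m(z)=\sum_{\text{blocks }b}\ell(z_b)+\sum_{\text{cells }v}h\big(s_+(v),s_-(v)\big)+2\,\#\{\text{mask bits equal to }1\}. \tag{1}
$$
Let $\bar z'$ denote the bitwise complement of $z'$. With one further bit $t$, define the classifier
$$
f_m(z,z',t)=\mathbf 1\big[F_m(z)-F_m(\bar z')+t\ge1\big]. \tag{2}
$$
It has $M=\Theta(m^{43})$ inputs.

### 3.3 Theoretical Analysis

We first record that the construction is monotone and easy to compute. All proofs are in Appendix A.

**Theorem 1 (Monotone score).** On binary inputs, $F_m$ is monotone and is computed by a ReLU network with two hidden layers and polynomial size. The function $f_m$ is monotone, equals 1 on exactly half of its inputs, and has general Boolean formulas of depth $O(\log M)$.

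Next we define the worst-case problem that will be hidden in $F_m$.

**Definition 3 (Switching instance).** A *switching network* has lanes $0,\dots,m$, each running from a source to a sink, and a sequence of $m^2$ switches. Each switch joins two distinct lanes, so it has two entering and two leaving wires. Lane 0 starts at the main source, and the other sources are free.

Let $U$ be the set of wires and $E$ the set of nodes, so $|U|=2m^2+m+1$. Give each node one block of its type, with sign $+$ for entering wires and $-$ for leaving wires. For $x,y\in\mathbb Z_p^U$, define the *test inputs*
$$
X(x)=\big(\{x|_e\}\big)_{e\in E},\qquad Y(y)=\big(B(y|_e)\big)_{e\in E},
$$
where $|_e$ denotes restriction to the wires at $e$.

**Lemma 2 (Worst-case depth).** For every large $m$ there is a switching network such that any circuit $g$ with $g(X(x))>g(Y(y))$ for all $x,y$ has depth $\Omega(\sqrt m/\log m)$.

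**Lemma 3 (Hiding).** Let $m$ be large and fix a switching network. There is a random restriction $\iota$, fixing all inputs of $F_m$ except one block for each node, with the following properties. Write $\iota\xi$ for its completion by a test input $\xi$.

1. There is an integer $\tau(\iota)$ such that $F_m(\iota X(x))=\tau(\iota)$ and $F_m(\iota Y(y))=\tau(\iota)-1$ for all $x,y$.
2. For every test input $\xi$ and every set $\mathcal E$ of inputs of $F_m$,
$$
\Pr_\iota[\iota\xi\in\mathcal E]\le2\mu(\mathcal E)+e^{-m},
$$
where $\mu$ is the uniform measure.

Together these lemmas give a separation with a shallow target.

**Theorem 4 (Shallow separation).** There is a constant $\beta>0$ such that, for all large $m$, every circuit of depth at most $M^{1/90}$ disagrees with $f_m$ on at least a $\beta/M$ fraction of $\{0,1\}^M$.

Amplification brings the accuracy down to nearly that of guessing.

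**Theorem 5 (Average-case representation cost).** There is a constant $c>0$ such that the following hold for infinitely many $N$.

1. There is an explicit monotone function $f$ on $\{0,1\}^N$, with general Boolean formulas of polynomial size, that agrees with every circuit of depth at most $N^c$ on at most a $1/2+N^{-1/8}$ fraction of inputs.
2. There is a ReLU network $T$ of polynomial size with $O(\log N)$ layers, monotone on all of $[-1,1]^N$, such that every MKAN $G$ with at most $N^c$ layers and $2^{N^c}$ edges satisfies
$$
\Pr_{x\sim\mathrm{Unif}[-1,1]^N}\big[\operatorname{sign}G(x)=\operatorname{sign}T(x)\big]\le\frac12+N^{-1/8}.
$$

Monotone Boolean formulas can be balanced to logarithmic depth [24]. Part 1 therefore also applies to all monotone formulas of size at most $2^{N^{c'}}$, for some $c'>0$. An inverse-polynomial advantage is unavoidable, since a constant or majority predicts any monotone function with accuracy $1/2+\Omega(N^{-1/2})$ [25].

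Finally, the depth restriction can be dropped if the target is only required to be in NP.

**Theorem 6 (Unrestricted depth).** There is an explicit family of monotone functions in NP, defined for infinitely many $N$, such that every circuit with error at most $10^{-3}$ on uniform inputs from $\{0,1\}^N$ has size at least $2^{N^{1/10}}$.

**Practical implications.** A ReLU network is an unconstrained KAN with piecewise-linear edges. In Theorem 5 the monotone prior is exactly correct, the labels are noiseless, and the features are independent. A small KAN has perfect accuracy, while MKANs within the stated size and depth are close to chance. More data, finer spline grids and better optimization cannot close this gap.

## 4 Discussion and Limitations

**The cost comes from requiring every component to be monotone.** The score (1) is monotone by a short local argument. Which cell receives the larger share of a block's gain, however, depends on both the old and the new value of that block. Our results show that monotone components cannot imitate this accounting at moderate depth, even on typical inputs.

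**A non-monotone readout changes the problem.** The $2N^*$ theorem of [4] recovers a feature as the difference of two increasing features. One final subtraction also removes our obstruction. The identity $\mathrm{ReLU}(a-b)=\max(a,b)-b$ writes any ReLU network as the difference of two networks of comparable size built from positive sums and maxima.

**Limitations.**

1. We do not prove the separation of Theorem 5 at unrestricted depth. Our reductions also preserve size up to polynomial factors, so a size version of Lemma 2 would suffice.
2. The target of Theorem 6 is not known to be efficiently computable. That theorem is a lower bound, not a separation.
3. For the two-hidden-layer target we obtain only error $\Omega(1/M)$. Near-chance accuracy uses logarithmic depth.
4. The exponents are small and the constants are large. We make no claim about current benchmarks.
5. The bounds do not cover architectures with non-monotone internal components, such as networks certified after training.

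## 5 Conclusion

For networks with up to $N^c$ layers, requiring every edge to be monotone can cost exponential size even on uniform inputs, and even when only a small advantage over guessing is required. The proof hides a worst-case monotone problem inside typical inputs of an easily computed monotone score. The main open questions are whether the separation extends to unrestricted depth, and whether near-chance accuracy can be forced by a target of constant depth.

## A Full Proofs

### A.1 Proof of Theorem 1 (Monotone Score)

*Step 1: A block pays for changes in its labels.* We claim that $z\subseteq z'$ implies
$$
\ell(z')-\ell(z)\ge\sum_i|\theta_i(z')-\theta_i(z)|_{\sigma_i}. \tag{3}
$$
Suppose both sets are regular, and let $x\in z$ attain $\ell(z)$. For each $i$, either $\theta_i(z)=(0,x_i)$ or $\theta_i(z)=\theta_i(z')$. In both cases,
$$
|\theta_i(z')-(0,x_i)|_{\sigma_i}=|\theta_i(z)-(0,x_i)|_{\sigma_i}+|\theta_i(z')-\theta_i(z)|_{\sigma_i}.
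$$
Summing and using $x\in z'$ proves (3).

If both sets are empty, or both are nonempty and non-regular, both sides of (3) vanish. Regular levels lie in $[0,8]$, and a superset of a nonempty non-regular set is non-regular. So in every remaining case the left side is at least 8, while the right side is at most $2d\le8$.

*Step 2: Monotonicity.* Subadditivity gives
$$
h(s)-h(s')\le|s'_+-s_+|_++|s'_--s_-|_-.
$$
When a block increases, the total loss at its cells is therefore at most the right side of (3). When a mask bit increases, the loss is at most 2, which the last term of (1) covers. Hence $F_m$ and $f_m$ are monotone.

The integer $\Delta=F_m(z)-F_m(\bar z')$ has a symmetric distribution. Thus
$$
\Pr[f_m=1]=\tfrac12\Pr[\Delta\ge1]+\tfrac12\Pr[\Delta\ge0]=\tfrac12.
$$

*Step 3: Computation.* Blocks and masks have constant size. On binary inputs, the indicator of a pattern is $\mathrm{ReLU}(1-\text{Hamming distance to it})$. The first hidden layer computes all these indicators.

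The two states of a cell are determined by four integer linear combinations of the indicators, each of magnitude $O(M)$. Pack them into one integer with $O(M^4)$ possible values. Any function of that integer is an affine combination of $O(M^4)$ ReLUs, and these form the second hidden layer. The other terms of (1) are linear in the indicators and pass through this layer unchanged.

Finally, iterated addition and comparison have Boolean formulas of logarithmic depth, so $f_m$ does too. ∎

We record the values needed below. For each block type, there are $w_1,\dots,w_d\in\{0,1\}$ such that every $x$ with $y_i-x_i\in A_{w_i}$ has total cost exactly $\kappa$. In particular, every projection of $B(y)$ has at least two elements. It follows that
$$
\begin{aligned}
&\ell(\{x\})=0, &&\theta_i(\{x\})=(0,x_i), &&h\big((0,a),(0,a)\big)=3,\\
&\ell(B(y))=\kappa, &&\theta_i(B(y))=(1,y_i), &&h\big((1,a),(1,a)\big)=0.
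\end{aligned} \tag{4}
$$
The capacities in a switching network sum to
$$
6m^2+(m+1)+1+2m=3|U|-1. \tag{5}
$$

### A.2 Proof of Lemma 2 (Worst-Case Depth)

*Step 1: Choice of network.* A setting $\omega$ makes each switch straight or crossed. It partitions the wires into paths $P_0,\dots,P_m$, where $P_k$ starts at source $k$. Two paths *meet* if they share a switch.

Choose the pair of lanes and the setting of each switch independently and uniformly. Given the earlier choices, a switch joins the current lanes of $P_0$ and $P_k$ with probability $\binom{m+1}{2}^{-1}\ge m^{-2}$. So the two paths meet with probability at least $1-1/e$. By averaging, fix a network such that
$$
\Pr_{\omega,\ k\in\{1,\dots,m\}}[P_0\text{ meets }P_k]\ge\tfrac12. \tag{6}
$$

*Step 2: A circuit finds a violated node.* For $w\in\{0,1\}^U$, draw $x\in\mathbb Z_p^U$ uniformly and set $y_u=x_u+a_u$, with independent uniform $a_u\in A_{w_u}$. An entering wire costs $1+w_u$ and a leaving wire costs $2-w_u$. Hence $x|_e\in B(y|_e)$ exactly when the following condition holds:

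- at a switch, the entering values of $w$ sum to at most the leaving values;
- at a sink, $w_u=0$;
- at the main source, $w_u=1$;
- at a free source, always.

Call $e$ *violated* otherwise.

Let $g$ be as in the lemma, with depth $D$, and write $X=X(x)$, $Y=Y(y)$. Start at the output gate. At a gate with children $v_1,v_2$, move to $v_1$ if $v_1(X)>v_1(Y)$, and to $v_2$ otherwise. At a unary gate, move to its child.

By monotonicity, every visited vertex is larger on $X$ than on $Y$. The walk therefore ends at an input bit in the block of a violated node. Let $\pi_e(w)$ be the probability that it ends in block $e$. Then $\sum_e\pi_e(w)=1$, and $\pi_e(w)=0$ unless $e$ is violated.

*Step 3: The walk has small norm.* For a function $I(x,y)$, let $\|I\|$ be the infimum of $\sum_j|c_j|$ over representations
$$
I(x,y)=\sum_jc_j\,\alpha_j(x)\beta_j(y),\qquad|\alpha_j|,|\beta_j|\le1.
$$
This norm is subadditive, and it is submultiplicative under pointwise products. An equality test between a function of $x$ and a function of $y$ has norm at most 1, because $\mathbf 1[a=b]=\mathbb E_\sigma\sigma(a)\sigma(b)$ for a random sign function $\sigma$.

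A gate takes at most $2p^{|U|}$ values on the test inputs. Replace these values by their ranks, written with $r=O(m^2)$ bits. Since
$$
\mathbf 1[a>b]=\sum_{i=1}^r\mathbf 1[a_{<i}=b_{<i}]\,a_i(1-b_i),
$$
each comparison has norm at most $r$, and its complement has norm at most $r+1$. By induction on depth, the indicator that the walk ends in block $e$ has norm at most $\Lambda=(2r+1)^D$.

*Step 4: Each $\pi_e$ is close to a low-degree polynomial.* Put $\lambda_j(\chi)=\mathbb E_{a\in A_j}\chi(a)$ and $\nu_u=2w_u-1$. For $|\alpha|,|\beta|\le1$, Fourier expansion over characters $\chi=(\chi_u)$ of $\mathbb Z_p^U$ gives
$$
\mathbb E\,\alpha(x)\beta(y)=\sum_\chi\hat\alpha(\bar\chi)\hat\beta(\chi)\prod_u\left(\frac{\lambda_0(\chi_u)+\lambda_1(\chi_u)}2+\nu_u\frac{\lambda_1(\chi_u)-\lambda_0(\chi_u)}2\right).
$$
A factor equals 1 when $\chi_u$ is trivial. Otherwise, by (P2), its modulus is at most 1 for all complex $|\nu_u|\le3$. Parseval's identity and Cauchy–Schwarz give $\sum_\chi|\hat\alpha(\bar\chi)\hat\beta(\chi)|\le1$.

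Thus $\pi_e$ is a multilinear polynomial in $\nu$ bounded by $\Lambda$ on the polydisc of radius 3. Apply Cauchy's estimate to $t\mapsto\pi_e(t\nu)$. The homogeneous part of degree $j$ is at most $\Lambda3^{-j}$ in absolute value on $\{\pm1\}^U$. Truncating at degree
$$
d_0=\lceil\log_3(8\Lambda)\rceil
$$
therefore changes $\pi_e$ by at most $1/16$ on Boolean inputs.

*Step 5: Symmetry.* Let $e(\omega)$ be the sink of $P_0$. For $b\in\{0,1\}^m$, define
$$
Q_\omega(b)=\pi_{e(\omega)}\Big(\mathbf 1_{P_0}+\sum_{k=1}^mb_k\mathbf 1_{P_k}\Big).
$$
The violated nodes are exactly the sinks of the selected paths. In particular, $Q_\omega(0)=1$.

Fix $k$, and let $\mathbf e_k$ be the $k$-th unit vector. If $P_0$ meets $P_k$, toggle their last common switch to obtain a setting $\omega'$. This map is an involution on the settings where the two paths meet. It preserves $P_0\cup P_k$ and exchanges the two sinks. Hence
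$$
Q_\omega(\mathbf e_k)+Q_{\omega'}(\mathbf e_k)\le1.
$$
By (6), some $\omega$ satisfies $\mathbb E_kQ_\omega(\mathbf e_k)\le3/4$.

*Step 6: Degree bound.* By Step 4, this $Q_\omega$ is within $1/16$ of a polynomial in $b$ of degree at most $d_0$. Averaging over inputs of each Hamming weight gives a univariate polynomial $q$ of degree at most $d_0$ with
$$
q(0)\ge\tfrac{15}{16},\qquad q(1)\le\tfrac{13}{16},\qquad-\tfrac1{16}\le q(j)\le\tfrac{17}{16}\quad(j=0,\dots,m).
$$
We use the Ehlich–Zeller and Rivlin–Cheney inequality in the form given in [26]. If the values of a polynomial at $0,\dots,m$ lie in an interval of length $H$, and its derivative has absolute value at least $a$ somewhere in $[0,m]$, then its degree is at least $\sqrt{am/(a+H)}$.

Here $a=1/8$ and $H=9/8$, so $d_0\ge\sqrt{m/10}$. Since $d_0=O(1+D\log m)$, the lemma follows. ∎

### A.3 Proof of Lemma 3 (Hiding)

*Step 1: The restriction.* Partition the cells into groups $V_u$ of size $n$, one for each wire $u$. Define $\iota$ as follows.

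1. Choose cells $v_u\in V_u$ independently and uniformly.
2. For each node $e$, take the family of its type on the cells chosen for its wires. Choose a block $b_e$ uniformly from that family and leave it free. Different nodes use different families.
3. Fix all other blocks, and the masks of all unchosen cells, uniformly at random.
4. Set each mask of each chosen cell so that it cancels the labels sent to that side by the fixed blocks.

Each side of $v_u$ receives exactly one label from a free block, and no other cell receives any. By (4), both states of $v_u$ equal $(0,x_u)$ on $\iota X(x)$, and both equal $(1,y_u)$ on $\iota Y(y)$.

The free blocks and chosen cells therefore contribute $3|U|$ to (1) in the first case. By (5), they contribute $3|U|-1$ in the second. All other terms depend only on $\iota$. This proves part 1.

*Step 2: The law of a completed input.* Given the blocks, masks and states determine each other. We may therefore describe an input by its block patterns and its cell states. Under $\mu$ these are independent and uniform.

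Fix a test input $\xi$. It prescribes a pattern $\xi_e$ for each node and a state pair $s_u^*\in\Gamma^2$ for each wire. Given the choices $(v_u)$ and $(b_e)$, the input $\iota\xi$ is uniform subject to these prescriptions. Let $R_e$ be the number of patterns of a block of the type of $e$. The density of $\iota\xi$ with respect to $\mu$ is
$$
\rho(z)=\mathbb E_{(v_u),(b_e)}\ \prod_u|\Gamma|^2\,\mathbf 1[s(v_u)=s_u^*]\ \prod_eR_e\,\mathbf 1[z_{b_e}=\xi_e].
$$

*Step 3: The density is almost always at most 2.* Call $z$ *typical* if, in every group and every family, each state pair or pattern occurs at most $1+n^{-1/3}$ times its expected count under $\mu$. For typical $z$, average first over the blocks $b_e$ and then over the cells $v_u$. This gives
$$
\rho(z)\le(1+n^{-1/3})^{|U|+|E|}\le2,
$$
because $|U|+|E|=O(m^2)$ and $n^{1/3}=m^{7/3}$.

Given the choices $(v_u)$ and $(b_e)$, each group or family in $\iota\xi$ has at most one prescribed entry. Its other entries are independent and uniform over an alphabet of constant size. By the Chernoff bound and a union bound, $\iota\xi$ is atypical with probability at most
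$$
m^{O(1)}e^{-\Omega(n^{1/3})}\le e^{-m}.
$$
This proves part 2. ∎

### A.4 Proof of Theorem 4 (Shallow Separation)

Take the network of Lemma 2. Suppose a circuit $g$ of depth $D$ has error below $\beta/M$. Adding one threshold gate, we may assume that it is $\{0,1\}$-valued. Draw $\iota$ from Lemma 3, and draw $z'$ and $t$ uniformly and independently. Let $\mathcal G$ be the event
$$
t=1\quad\text{and}\quad F_m(\bar z')=\tau(\iota).
$$
On $\mathcal G$, the function $f_m(\iota\,\cdot,z',t)$ equals 1 on every $X(x)$ and 0 on every $Y(y)$.

The score $F_m$ takes at most $R=O(M)$ values. Those of $\mu$-probability below $1/(8R)$ have total probability at most $1/8$. By Lemma 3, $\tau(\iota)$ is one of them with probability at most $1/4+e^{-m}\le1/2$. Therefore
$$
\Pr[\mathcal G]\ge\frac1{32R}.
$$

Fix a test input $\xi$. Apply part 2 of Lemma 3 for each fixed $(z',t)$ and average. This gives
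$$
\Pr\big[g(\iota\xi,z',t)\ne f_m(\iota\xi,z',t)\ \big|\ \mathcal G\big]\le32R\Big(\frac{2\beta}M+e^{-m}\Big)\le\frac13,
$$
if $\beta$ is a small enough constant and $m$ is large.

There are at most $2p^{|U|}=2^{O(m^2)}$ test inputs. Draw $O(m^2)$ independent copies of $(\iota,z',t)$ conditioned on $\mathcal G$. By Hoeffding's inequality, for some outcome the majority of the corresponding restrictions of $g$ is correct on every test input.

This majority is a circuit of depth $D+O(\log m)$. Lemma 2 gives $D=\Omega(\sqrt m/\log m)$. Since $M=\Theta(m^{43})$, this exceeds $M^{1/90}$ for large $m$. ∎

### A.5 Proof of Theorem 5 (Average-Case Representation Cost)

In Steps 1–3, Boolean outputs are written as $\pm1$. Let $\delta=\beta/M$. Let $k$ be the least power of 3 with $k\ge M^a$, where $a$ is a large constant. Put $N=kM$ and $\varepsilon=k^{-2}$. Let $C$ be the recursive majority-of-three function on $k$ bits, and define
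$$
f(z^1,\dots,z^k)=C\big(f_m(z^1),\dots,f_m(z^k)\big),\qquad z^i\in\{0,1\}^M.
$$
This function is monotone. It has Boolean formulas of depth $O(\log N)$, and hence of polynomial size.

*Step 1: A hard-core measure.* Let $\mathcal C$ be the set of $\pm1$-valued functions on $\{0,1\}^M$ computed by circuits of depth at most $D=\frac12M^{1/90}$. We claim that some $\eta:\{0,1\}^M\to[0,1]$ with $\mathbb E\eta=\delta$ satisfies
$$
\mathbb E[\eta f_mg]\le\varepsilon\qquad\text{for all }g\in\mathcal C. \tag{7}
$$
Otherwise, the minimax theorem gives a convex combination $\bar g$ of members of $\mathcal C$ with $\mathbb E[\eta f_m\bar g]>\varepsilon$ for every such $\eta$. The set $\{f_m\bar g\le\varepsilon\}$ then has measure below $\delta$, since otherwise we could support $\eta$ on it.

By Hoeffding's inequality, some majority of $O(M/\varepsilon^2)$ members of $\mathcal C$ agrees with $f_m$ everywhere outside that set. Its depth is $D+O(\log M)$, which contradicts Theorem 4.

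*Step 2: A hybrid argument.* Extend $C$ multilinearly to $[-1,1]^k$. Since $C$ is monotone, its partial derivatives lie in $[0,1]$. Put $\psi=(1-\eta)f_m$.

Let $g$ be a $\pm1$-valued circuit of depth at most $D$ on all $N$ inputs. In $\mathbb E[gC]$, replace the arguments $f_m(z^i)$ by $\psi(z^i)$ one at a time. Replacement $i$ decreases the expectation by
$$
\mathbb E\big[\partial_iC\cdot\eta(z^i)f_m(z^i)\,g\big].
$$
Once all $z^j$ with $j\ne i$ are fixed, $\partial_iC$ is a constant in $[0,1]$ and $g$ restricts to a member of $\mathcal C$. By (7), the decrease is at most $\varepsilon$.

Both constant functions belong to $\mathcal C$, and $\mathbb Ef_m=0$. So (7) also gives $|\mathbb E\psi|\le\varepsilon$. The centered function $\psi_0=(\psi-\mathbb E\psi)/(1+\varepsilon)$ satisfies
$$
|\psi_0|\le1,\qquad|\psi_0-\psi|\le2\varepsilon,\qquad\mathbb E\psi_0=0,\qquad\mathbb E\psi_0^2\le1-\delta.
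$$
Replacing $\psi$ by $\psi_0$ and applying Cauchy–Schwarz yields
$$
\mathbb E[gf]\le3k\varepsilon+\big\|C\big(\psi_0(z^1),\dots,\psi_0(z^k)\big)\big\|_2. \tag{8}
$$

*Step 3: Decay of the second moment.* The multilinear majority of three variables is $(u_1+u_2+u_3-u_1u_2u_3)/2$. On independent centered inputs with second moment $\rho$, its output is centered and has second moment
$$
\rho'=\frac{3\rho+\rho^3}4,\qquad\text{so that}\qquad1-\rho'=(1-\rho)\frac{4+\rho+\rho^2}4.
$$
Starting from $\rho\le1-\delta$, we reach $\rho\le1/10$ within $O(\log(1/\delta))$ levels. Each later level multiplies $\rho$ by at most $0.7525<3^{-0.258}$. The last term of (8) is therefore at most $\delta^{-O(1)}k^{-0.129}$.

For a large enough constant $a$, we obtain $\mathbb E[gf]\le N^{-1/8}$, that is,
$$
\Pr[g=f]\le\tfrac12+\tfrac12N^{-1/8}. \tag{9}
$$
A circuit with other output values can be thresholded without reducing its agreement with $f$. Since $D=N^{\Omega(1)}$, part 1 follows.

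*Step 4: A monotone network on the whole cube.* Write $f$ with values in $\{0,1\}$ again. Its Lovász extension
$$
\hat f(u)=\int_0^1f(\mathbf 1[u>t])\,dt
$$
is monotone on $[0,1]^N$ and agrees with $f$ on binary inputs.

To compute it, sort the coordinates of $u$ as $t_1\le\dots\le t_N$ with a comparator network of depth $O(\log N)$ [27]. Put $t_0=0$, $t_{N+1}=1$ and $\Delta_j=t_{j+1}-t_j$. Then
$$
\min\big((u_i-t_j)_+,\Delta_j\big)=\Delta_j\,\mathbf 1[u_i>t_j].
$$
Evaluate the Boolean formula for $f$ on these numbers, using $\min$ for AND, $\max$ for OR, and $v\mapsto\Delta_j-v$ for NOT. The result is $\Delta_jf(\mathbf 1[u>t_j])$. Summing over $j$ gives $\hat f(u)$. All of this is a ReLU network of polynomial size with $O(\log N)$ layers.

Set $u_i=\min(1,(N^2x_i)_+)$ and $T(x)=2\hat f(u)-1$. Then $T$ is monotone. For uniform $x$, it equals $2f(\mathbf 1[x>0])-1$ except with probability at most $1/(2N)$.

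*Step 5: MKANs.* Condition on $|x_1|,\dots,|x_N|$. The signs are then uniform bits, and each $x_i$ is an increasing function of its sign. An MKAN with at most $N^c$ layers and $2^{N^c}$ edges becomes a circuit of depth $O(N^{2c})$ in those bits. This is at most $D$ when $c$ is small enough. Averaging (9) over the magnitudes and adding $1/(2N)$ proves part 2. ∎

### A.6 Proof of Theorem 6 (Unrestricted Depth)

The notation in this subsection is independent of the preceding ones. Let $q=2^r$ be large, and put
$$
d=2\lfloor q^{1/8}\rfloor,\qquad K=dr+2,\qquad N=Kq,\qquad\delta=N^{-1/2}.
$$
Fix a set $I\subset\mathbb F_q$ of size $K$. Inputs are subsets $z\subseteq I\times\mathbb F_q$. Let $f(z)=1$ if $z$ contains the graph over $I$ of a polynomial of degree below $d$. This is a version of Andreev's function [30]. It is monotone and belongs to NP.

Let $T$ be the graph of a uniformly random such polynomial. Let $W$ contain each element independently with probability $\delta$, and let $Z$ be a uniform input. Take the three to be independent. We have
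$$
\Pr[J\subseteq T]\le q^{-|J|}\qquad\text{whenever }|J|\le d. \tag{10}
$$

*Step 1: Both test distributions are comparable to the uniform one.* The density of $Z\cup W$ with respect to the uniform measure has second moment $(1+\delta^2)^N\le e$. With $T'$ an independent copy of $T$, the density of $Z\cup T$ has second moment
$$
\mathbb E\,2^{|T\cap T'|}=\sum_{I'\subseteq I}q^{-\min(|I'|,d)}\le(1+1/q)^K+2^Kq^{-d}\le6.
$$
Also $f(Z\cup T)=1$, whereas
$$
\Pr[f(Z\cup W)=1]\le q^d\Big(\frac{1+\delta}2\Big)^K=\frac{(1+\delta)^K}4\le\frac13.
$$
Suppose a circuit has uniform error at most $10^{-3}$, and threshold its output so that it is $\{0,1\}$-valued. By Cauchy–Schwarz, it accepts $Z\cup T$ with probability at least $0.92$ and $Z\cup W$ with probability at most $0.39$. Fixing a suitable $Z$ gives a circuit $g$ with
$$
\Pr[g(T)=1]-\Pr[g(W)=1]\ge\tfrac12. \tag{11}
$$
We show that this is impossible with at most $2^{d/4}$ gates.

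*Step 2: Sunflowers.* Put $\varepsilon=N^{-2d}$. Call a family of at least two sets of equal size, with intersection $J$, a *robust sunflower with core $J$* if $W\cup J$ contains one of its members with probability at least $1-\varepsilon$.

The robust sunflower lemma [28, 29], as stated in [23], gives an absolute constant $C_0$ with the following property. For $0<\delta,\varepsilon\le1/2$, every family of at least $(C_0\delta^{-1}\log(j/\varepsilon))^j$ sets of size $j\ge1$ contains a robust sunflower. Put
$$
\rho=C_0\delta^{-1}\log(d/\varepsilon)=q^{11/16+o(1)}=o(q).
$$

*Step 3: Approximators.* To each vertex $v$ of $g$ we assign a function
$$
\tilde v(z)=\max\{\tau_v(J):J\subseteq z,\ |J|\le d/2\}.
$$
Variables and constants already have this form.

For a gate $v=\phi(v_1,v_2)$, put $u=\phi(\tilde v_1,\tilde v_2)$. This function is monotone. Taking the union of the two maximizing sets shows that
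$$
u(z)=\max\{u(J):J\subseteq z,\ |J|\le d\}.
$$
Define $\tau_v(J)$ for $|J|\le d$ by downward induction on $|J|$. It is the largest of $u(J)$ and the numbers $\min_{J'\in\mathcal S}\tau_v(J')$, where $\mathcal S$ ranges over robust sunflowers with core $J$ and members of size at most $d$. Unary gates are treated in the same way.

*Error on $W$.* For each $J$ with $\tau_v(J)>u(J)$, fix a sunflower attaining the maximum. Except with probability $N^d\varepsilon=N^{-d}$, each of these has a member inside $W\cup J$. Downward induction then gives $\tau_v(J)\le u(W)$ for every $J\subseteq W$. Hence $\tilde v(W)\le u(W)$.

*Error on $T$.* Call $J$ *critical* if $\tau_v(J)>\tau_v(J')$ for every proper subset $J'$ of $J$. The critical sets of size $j$ contain no robust sunflower, because its core would have value at least that of its smallest-valued member. So there are at most $\rho^j$ of them.

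Among the subsets of $T$ of size at most $d$, an inclusion-minimal maximizer of $\tau_v$ is critical and has value at least $u(T)$. Thus $\tilde v(T)\ge u(T)$ unless $T$ contains a critical set of size above $d/2$. By (10), this has probability at most
$$
\sum_{j>d/2}(\rho/q)^j\le2^{-d/2}.
$$

*Step 4: Conclusion.* Take a union bound over at most $2^{d/4}$ gates. By monotonicity of the gates, with probability $1-o(1)$ we have
$$
g(T)\le\tilde g(T)\qquad\text{and}\qquad\tilde g(W)\le g(W).
$$
The set $T$ contains a nonempty critical set of the output gate with probability at most $\sum_{j\ge1}(\rho/q)^j=o(1)$. If it contains none, then
$$
\tilde g(T)=\tau_g(\varnothing)\le\tilde g(W).
$$
So $g(T)\le g(W)$ with probability $1-o(1)$, which contradicts (11). Finally, $d=N^{1/9-o(1)}$, so the original circuit has size at least $2^{N^{1/10}}$ for large $q$. ∎
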